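# Triply Exponential Bounds for Prototype Refinement in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many prototypes are generated by the refinement algorithm of Comanici, Precup and Panangaden for Markov Decision Processes (MDPs). Suppose that rewards lie in $[0,1]$, the feature profile is $[0,1]$-valued and $\beta$-Lipschitz, and the covers are greedy or minimum with tolerance $\epsilon\le1$. We show that $n$ rounds produce at most $\exp\big((4|A|(1+\beta)/\epsilon)^{10\cdot 2^n}\big)$ prototypes, where $A$ is the action set, regardless of the number of states. We then prove lower bounds for runs that cover all states and use the Gibbs profile $e^{-\beta r}$. If $\beta$ is large enough for the discount $\gamma$, and $\epsilon=10^{-5}/\beta$, there are single-action MDPs on which every such run needs $\exp(\beta^{\Omega(2^n)})$ prototypes. This matches the upper bound up to the constant multiplying $2^n$. For greedy covers by states and small fixed $\epsilon$, the worst-case growth is triply exponential in $n$ when $\beta\gamma>1$ and at most linear when $\beta\gamma\le1$.

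## 1 Introduction

Automatic feature construction is useful when it produces a representation much smaller than the state space. [Comanici et al., 2015] proposed a method that alternates between two steps: cover the states by *prototypes* under a pseudometric, then compute a new pseudometric from one radial feature per prototype. It was put forward as a cheaper alternative to methods based on bisimulation metrics [Ferns et al., 2004]. Its cost depends on the number of prototypes, which that paper does not bound.

We prove an upper bound that is independent of the state space, and lower bounds that show how far it can be improved. Roughly speaking, one round can square the *logarithm* of the number of prototypes, and can do no more. The upper bound holds for all bounded Lipschitz profiles, provided the covers are not wasteful (Theorem 3.1). The lower bounds concern the Gibbs profile suggested by [Comanici et al., 2015], with covers of the whole state space. The first allows arbitrary abstract prototypes, and assumes a large inverse temperature $\beta$ and a tolerance at most $10^{-5}/\beta$ (Theorem 5.1). The second allows every $\beta$, and assumes that prototypes are states and that the tolerance is small (Theorem 5.2). Together with Proposition 3.1, it locates the onset of triply exponential growth at $\beta\gamma=1$.

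We know of no earlier state-independent upper bound or corresponding lower bound for this algorithm. Later work gives value guarantees for aggregation under cheaper bisimulation metrics [Kemertas and Jepson, 2022], and running time lower bounds for exact partition refinement [Groote et al., 2023]. Passing from a metric to its Kantorovich metric can exponentiate covering numbers [Kleinberg and Slivkins, 2010], and [Catalano and Lavenant, 2024] use smaller classes of test functions to avoid the statistical cost of two such steps.

The closest mathematical work is [Alon et al., 2014], which bounds the number of sup-norm balls needed to cover the convex hull of the columns of a matrix. This is essentially one round of our problem with a freely chosen feature matrix. Our upper bound iterates the sampling argument behind their quasi-polynomial bound, which also appears in [Althöfer, 1994] and [Lipton and Young, 1994].

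The main difficulty is in the lower bounds, because the features are not free. They are determined by the previous distances, so each round must produce many separated states whose distances also support the next squaring. We obtain such states by adapting the row-and-column fingerprinting protocols of [Aaronson and Wigderson, 2009] and [Chakrabarti et al., 2009], so that the verifier's check is a smaller instance of the problem being verified. The idea of using such protocols to create gaps in distances comes from [Abboud et al., 2017] and [Rubinstein, 2018].

## 2 Background and notation

An MDP has a finite state space $S$, a finite action space $A$, transitions $P^a(s)\in\mathbb P(S)$, rewards $R^a(s)\in[0,1]$ and a discount $\gamma\in(0,1)$. A ***prototype*** $\kappa$ specifies a reward $R^a(\kappa)\in\mathbb R$ and a distribution $P^a(\kappa)\in\mathbb P(S)$ for each action. In particular, each state is a prototype. We write $\mu(f)=\mathbb E_\mu[f]$, $P^af(\kappa)=\mathbb E_{P^a(\kappa)}[f]$ and $[h]=\{1,\dots,h\}$, and $\delta_s$ is the point mass at $s$.

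A finite set $\Gamma$ of functions $S\to\mathbb R$, called features, defines a pseudometric on prototypes:

$$\mathcal D(\Gamma)(\kappa,\kappa')=\max_a\Big[(1-\gamma)|R^a(\kappa)-R^a(\kappa')|+\gamma\max_{f\in\Gamma}|P^af(\kappa)-P^af(\kappa')|\Big].$$

A maximum over the empty set is $0$. Given a tolerance $\epsilon>0$ and a strictly decreasing ***profile*** $\tau$, the algorithm is as follows.

> **Algorithm 1** Prototype refinement [Comanici et al., 2015]
>
> Start from $J_0=\Gamma_0=\emptyset$, and write $d_n=\mathcal D(\Gamma_n)$. In round $n=1,2,\dots$:
>
> 1. Select a nonempty set $\zeta_n\subseteq S$.
> 2. Enlarge $J_{n-1}$ to a finite set $J_n$ of prototypes such that each state of $\zeta_n$ is within $d_{n-1}$-distance $\epsilon$ of $J_n$. Each added prototype must be within $\epsilon$ of $\zeta_n$.
> 3. Give each $\kappa\in J_n$ within $\epsilon$ of $\zeta_n$ the feature $\tau(d_{n-1}(\kappa,\cdot))$. The other prototypes keep their previous features.
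> 4. Let $\Gamma_n$ consist of the features of the prototypes in $J_n$.

A feature recomputed in step 3 is ***fresh***, and any state within $\epsilon$ of its prototype is an ***anchor*** for it. The other features are ***stale***. The original algorithm lets the tolerance vary between rounds. Our upper bounds only use that it is at least $\epsilon$, and our lower bounds only use that it is at most $\epsilon$.

A run is ***economical*** if each round $n$ adds no more prototypes than the largest number of states with pairwise $d_{n-1}$-distances above the tolerance. Minimum covers have this property. So does the greedy rule, which repeatedly adds an uncovered state. Some such condition is needed for an upper bound, since step 2 allows redundant prototypes.

A ***Gibbs run*** has $\tau(r)=e^{-\beta r}$ and $\zeta_n=S$ in every round. In such a run, every state anchors a fresh feature in every round. For Gibbs runs we write

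$$g=\beta\gamma,\qquad \psi(r)=\gamma(1-e^{-\beta r}).$$

## 3 Upper bounds on the number of prototypes

In this section $\tau:[0,\infty)\to[0,1]$ is $\beta$-Lipschitz. The distances $d_n$ need not increase with $n$, so we work with

$$F_n=\Gamma_1\cup\dots\cup\Gamma_n,\qquad \bar d_n=\mathcal D(F_n)=\max_{j\le n}d_j.$$

Every function in $F_n$ is $\beta$-Lipschitz for $\bar d_{n-1}$, and $|F_n|\le n|J_n|$. Let $M_n(r)$ be the least number of cells in a partition of $S$ into cells of $\bar d_n$-diameter at most $r$. Put

$$G_n(r)=1+\ln M_n(r),\qquad \Lambda_n=\ln(4n|J_n|)\ge1.$$

**Lemma 3.1.** *For $0<r\le1$ we have $G_0(r)\le9|A|/r^2$ and, for $n\ge1$,*

$$G_n(r)\le\frac{9|A|}{r^2}\,\Lambda_n\,G_{n-1}\Big(\frac{r}{4(1+\beta)}\Big).$$

*Proof.* Dividing the range of each reward into intervals of length at most $r$ gives $M_0(r)\le\lceil1/r\rceil^{|A|}$, which proves the first claim.

For the second, take a partition with $M=M_{n-1}(r/(4(1+\beta)))$ cells and choose a representative in each. Moving the mass of $P^a(s)$ to the representatives changes the expectation of each $f\in F_n$ by at most $r/4$. Draw $k=\lceil8\Lambda_n/r^2\rceil$ independent samples from the resulting distribution. By Hoeffding's inequality, the probability that some $f\in F_n$ has sampling error above $r/4$ is at most $2|F_n|e^{-kr^2/8}\le1/2$. Hence some $k$-tuple of representatives gives all the values $P^af(s)$ to within $r/2$.

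Label each state by such a tuple and a reward interval for every action. States with equal labels are at $\bar d_n$-distance at most $r$. Thus $M_n(r)\le(\lceil1/r\rceil M^k)^{|A|}$, and

$$G_n(r)\le1+\frac{|A|}{r}+\frac{9|A|\Lambda_n}{r^2}\ln M\le\frac{9|A|\Lambda_n}{r^2}(1+\ln M).\qquad\square$$

**Theorem 3.1.** *Let $0<\epsilon\le1$, and let $\tau$ be $[0,1]$-valued and $\beta$-Lipschitz. Every economical run, on every MDP with rewards in $[0,1]$, satisfies*

$$\ln|J_n|\le\Big(\frac{4|A|(1+\beta)}{\epsilon}\Big)^{10\cdot2^n}\qquad\text{for all }n\ge1.$$

*Proof.* Let $K=4|A|(1+\beta)/\epsilon\ge4$. At the scale $r_i=\epsilon/(4(1+\beta))^i$ we have $9|A|/r_i^2\le K^{2i+2}$. Applying Lemma 3.1 at the scales $r_0,\dots,r_{n-1}$ gives

$$G_{n-1}(\epsilon)\le K^{n(n+1)}\Lambda_1\cdots\Lambda_{n-1}.$$

The run is economical and $d_j\le\bar d_{n-1}$ for $j<n$, so $|J_n|\le nM_{n-1}(\epsilon)$. Therefore

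$$\Lambda_n\le\ln(4n^2)+\ln M_{n-1}(\epsilon)\le K^nG_{n-1}(\epsilon)\le K^{n(n+2)}\Lambda_1\cdots\Lambda_{n-1}.$$

The numbers $X_n=\log_K(\Lambda_1\cdots\Lambda_n)$ thus satisfy $X_0=0$ and $X_n\le2X_{n-1}+n(n+2)$. It follows that

$$X_n\le2^n\sum_{j\ge1}j(j+2)2^{-j}=10\cdot2^n.$$

Finally, $\ln|J_n|\le\Lambda_n\le K^{X_n}$. □

When $\beta\gamma\le1$, the usual compactness argument for discounted behavioral metrics gives a bound per round that does not depend on $n$.

**Proposition 3.1.** *If $\beta\gamma\le1$, there is a number $N=N(\epsilon,\beta,\gamma,|A|)$ such that each round of an economical Gibbs run adds at most $N$ prototypes.*

*Proof.* Partition $S$ into $M=M_{n-1}(r)$ cells of $\bar d_{n-1}$-diameter at most $r$. Each $f\in F_n$ is the sum of a $[0,1]$-valued function that is constant on cells and a function with values in $[0,1-e^{-\beta r}]$. Label states by their rewards and their probabilities of entering each cell, using intervals of length $\eta/M$. States with equal labels are at $\bar d_n$-distance at most $\psi(r)+\eta$. Hence

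$$M_n(\psi(r)+\eta)\le\lceil M/\eta\rceil^{(M+1)|A|}.\tag{1}$$

Since $\psi(r)<r$ for all $r>0$, the iterates of $\psi$ starting at $1$ tend to $0$. Choose $k$ and $\eta>0$ so that $k$ iterations of $r\mapsto\psi(r)+\eta$ take $1$ below $\epsilon$. Starting from $M_{n-k}(1)=1$, $k$ applications of (1) bound $M_n(\epsilon)$ uniformly over $n\ge k$. The bound extends to smaller $n$, since $M_n(\epsilon)$ is nondecreasing in $n$. □

## 4 A recursive encoding of distances

This section contains the combinatorial part of the lower bounds. We describe metric spaces by words. We then show how distances between words of length nearly $L^2$ can be recovered by averaging over words of length $L$.

**Definition 4.1.** Let $\Sigma_L=\{0,\pm1,\dots,\pm L\}$. Two words of equal length **conflict** if they have opposite nonzero letters at some position. An **$L$-configuration** is a finite set in which each element $x$ has a word in $\Sigma_L^L$ and a **side** $\sigma(x)\in\{0,1\}$, such that distinct elements on the same side conflict. Distinct elements that do not conflict are **neighbors**. The metric $\rho$ equals $1$ on conflicting pairs and $4/5$ on neighbors.

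We first need a code in which two chosen codewords can be recognized with an exactly prescribed bias. Put $\alpha=15/32$, and for $u,v\in\mathbb R^h$ write $\langle u,v\rangle=\frac1h\sum_ru(r)v(r)$.

**Lemma 4.1.** *Let $h$ be a multiple of $64$, and let $\mathcal B$ be a set with $\ln|\mathcal B|\le h/2048$. There are vectors $e_B,\chi_{BB'}\in\{\pm1\}^h$, for distinct $B,B'\in\mathcal B$, such that*

$$\langle\chi_{BB'},e_B\rangle=\alpha,\qquad\langle\chi_{BB'},e_{B'}\rangle=-\alpha,\qquad|\langle\chi_{BB'},e_{B''}\rangle|\le\alpha/3\quad\text{for }B''\notin\{B,B'\}.$$

*Proof.* Let $h'=h/2$, and choose $u_B\in\{\pm1\}^{h'}$ independently and uniformly. By Hoeffding's inequality, a given pair violates $|\sum_ru_B(r)u_{B'}(r)|\le h'/16$ with probability at most $2e^{-h/1024}$. A union bound lets us fix a choice with no violations.

For $B\ne B'$, the set $E^*$ on which $u_B$ and $u_{B'}$ differ has between $15h'/32$ and $17h'/32$ elements. Choose $E\subseteq E^*$ of size $\alpha h'$. For any third element $B''$,

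$$\Big|\sum_{r\in E}u_B(r)u_{B''}(r)\Big|\le\frac12\Big|\sum_r\big(u_B(r)-u_{B'}(r)\big)u_{B''}(r)\Big|+|E^*\setminus E|\le\frac{h'}8\le\frac{\alpha h'}3.$$

Set $e_B=(u_B,u_B)$ and $\chi_{BB'}=(\chi^+,\chi^-)$, where $\chi^\pm$ equals $u_B$ on $E$ and the constant $\pm1$ elsewhere. In each inner product the positions outside $E$ cancel, and the three claims follow. □

**Lemma 4.2.** *Let $L=2^\ell$ and $L'=2^{\ell'}$, for positive integers with $\ell\le\ell'\le2\ell-\log_2\ell-18$, and let $h=L/8$. For every $L'$-configuration $Z$ there are an $L$-configuration*

$$W=C\sqcup T\sqcup\{o_0,o_1,o_2\}$$

*and distributions $\mu_x$ on $T$, for $x\in Z$, with the following properties.*

1. *Every pair of neighbors in $W$ consists of one element of $C$ and one of $T$.*
2. *Every point has $\mu_x$-mass at most $1/h$.*
3. *For $c\in C$, let $\phi_x(c)$ be the $\mu_x$-mass of the neighbors of $c$. Then $\max_{c\in C}|\phi_x(c)-\phi_y(c)|$ equals $\alpha$ if $x$ and $y$ conflict, and is at most $2\alpha/3$ otherwise.*

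We call the elements of $C$ *claims*, the elements of $T$ *tests*, and $o_0,o_1,o_2$ *markers*.

*Proof.* The hypothesis forces $\ell\ge18$, so $64$ divides $h$. Cut the word of each $x\in Z$ into $h$ blocks $x_1,\dots,x_h$, which belong to $\mathcal B=\Sigma_{L'}^{L'/h}$. Lemma 4.1 applies, because

$$\ln|\mathcal B|=\frac{L'}h\ln(2L'+1)\le\frac{2\ell L'}h\le\frac{L^2}{2^{17}h}=\frac h{2048}.$$

The claims are the pairs $(i,\chi_{BB'})$, where $i\in[h]$ and $B,B'$ are conflicting blocks. The tests form a disjoint copy of $[h]\times\{\pm1\}^h$. To sample from $\mu_x$, choose $r\in[h]$ uniformly and return the test $\big(r,(e_{x_i}(r))_{i\in[h]}\big)$. This gives property 2.

The words of claims and tests have four segments.

- The first has $h$ positions, numbered modulo $h$. The claim $(i,\chi)$ has the letter $i\chi(j)$ at position $i+j$, for each $j\in[h]$. The test $(r,\omega)$ has the letter $j\omega(j)$ at position $j+r$, for each $j\in[h]$.
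- The second has $2h$ positions. Claims receive distinct patterns in $\{\pm1\}^{2h}$, which is possible since $h2^h\le2^{2h}$. Tests receive zeros.
- The third is like the second, with claims and tests exchanged.
- The fourth is $(1,1)$.

The markers receive the other three sign patterns in the fourth segment, and zeros elsewhere. Pad all words with zeros from length $5h+2$ to length $L$. Put tests on side $1$ and everything else on side $0$. The last three segments make $W$ a configuration with property 1.

A claim $(i,\chi)$ and a test $(r,\omega)$ can conflict only in the first segment. Their letters there have equal absolute value only at position $i+r$, so they are neighbors exactly when $\chi(r)=\omega(i)$. Consequently, for $c=(i,\chi_{BB'})$,

$$\phi_x(c)=\tfrac12+\tfrac12\langle\chi_{BB'},e_{x_i}\rangle.$$

By Lemma 4.1, $|\phi_x(c)-\phi_y(c)|$ equals $\alpha$ if $\{x_i,y_i\}=\{B,B'\}$, and is at most $2\alpha/3$ otherwise. The first case occurs for some claim exactly when $x$ and $y$ conflict. □

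The output of Lemma 4.2 is again a configuration, so the lemma can be iterated.

**Proposition 4.1.** *For integers $m\ge25$ and $k\ge1$, there are configurations $W_1,\dots,W_k$ with the following properties.*

1. *For $j<k$, $W_j$ is obtained from $W_{j+1}$ by Lemma 4.2, with $h\ge2^{2m-2}$.*
2. *All distinct elements of $W_k$ conflict, and $\log_2|W_k|\ge2^{m2^{k-1}}$.*
3. *Let $p=2^{4m+3}+3$. There are vectors $v_x\in[-1,1]^{p-1}$, for $x\in W_1$, each with coordinate sum zero, such that $\|v_x-v_y\|_\infty=2\rho(x,y)$.*

*Proof.* Put $\ell_j=(2^{j-1}+1)m+j$ and $L_j=2^{\ell_j}$. Since $\ell_j\le2^{j+1}m$ and $m\ge20+\log_2m$,

$$2\ell_j-\ell_{j+1}=m+j-1\ge\log_2\ell_j+18.$$

Take $W_k=\{\pm1\}^{L_k}$, all on one side, and apply Lemma 4.2 repeatedly, so that $W_j$ is an $L_j$-configuration.

For $x\in W_1$, form a vector indexed by $[L_1]^2$. Its entry $(l,i)$ is $\pm1$ if the $l$-th letter of $x$ is $\pm i$, and is $0$ otherwise. Append the coordinate $\frac45(-1)^{\sigma(x)}$, and then append the negative of the whole vector. The result has $2(L_1^2+1)=p-1$ coordinates. Conflicting elements are at distance $2$. Neighbors lie on opposite sides, so their side coordinates differ by $8/5$, while their other coordinates differ by at most $1$. □

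## 5 Lower bounds for prototype refinement

We now realize these configurations in MDPs with one action, which we omit from the notation. A ***layered chain*** has state space $Z_0\sqcup\dots\sqcup Z_{n-1}$, where $Z_0=\{z_0,\dots,z_p\}$. States of $Z_{k+1}$ move into $Z_k$, and states of $Z_0$ move to $z_0$. Only $z_1,\dots,z_p$ have nonzero rewards.

When $Z_k$ is obtained from $Z_{k+1}$ by Lemma 4.2, we use the transitions

$$P(x)=\theta\mu_x+\theta'\delta_{o_{\sigma(x)}}+(1-\theta-\theta')\delta_{o_2},\qquad x\in Z_{k+1},\tag{2}$$

with $0<\theta,\theta'\le1/3$. The first term separates conflicting states. The second puts all neighbors at the same distance, which hides the errors of the code. The third separates $Z_{k+1}$ from the other layers.

**Lemma 5.1.** *In any run on a layered chain, $d_j$ vanishes on $Z_k\times Z_k$ for $j<k$. In particular, the stale features of $\Gamma_{k+1}$ are constant on $Z_k$.*

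*Proof.* We use induction on $j$. Rewards vanish on $Z_k$. Each feature in $\Gamma_j$ has the form $\tau(d_i(\kappa,\cdot))$ with $i<j\le k-1$, so it is constant on $Z_{k-1}$ by induction and the triangle inequality. Thus $d_j$ vanishes on $Z_k\times Z_k$. A stale feature of $\Gamma_{k+1}$ is built from some $d_i$ with $i<k$, which gives the second claim. □

### 5.1 Arbitrary prototypes

An abstract prototype may be displaced from the states that it covers, and this perturbs its feature. We choose the scales so that these perturbations do not accumulate over rounds.

**Theorem 5.1.** *For every $\gamma\in(0,1)$ there is a $\beta_0$ such that, for all $\beta\ge\beta_0$ and $n\ge2$, there is a single-action MDP on which every Gibbs run with $\epsilon\le10^{-5}/\beta$ satisfies*

$$\log_2|J_n|\ge\beta^{2^n/36}.$$

*Proof.* Apply Proposition 4.1 with $m=\lceil\frac19\log_2\beta\rceil$ and $n-1$ configurations, and let $Z_k=W_k$. Then $p=O(\beta^{4/9})$. Set $R(z_j)=j/p$. A state $x\in Z_1$ moves to $z_j$ with probability $62.5(1+v_x(j))/g$ for $0<j<p$, and otherwise moves to $z_p$. The probability of moving to $z_p$ is independent of $x$. In higher layers use (2), with

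$$\theta=\frac{800e^{100}}{3g},\qquad\theta'=\frac{100}g.$$

We take $\beta_0$ so large that $m\ge25$ and, for every $h$ in the construction,

$$\theta\le\tfrac13,\qquad\frac{g\theta}h\le1,\qquad\frac{62.5p}g\le\tfrac23,\qquad\frac{\beta(1-\gamma)}p\ge\sqrt\beta,\qquad ge^{1-\sqrt\beta}\le10^{-5}.$$

Since $h\ge2^{2m-2}$, this choice is independent of $n$.

We prove by induction on $k\ge1$ that, for $x\in Z_k$ and $u\in S\setminus\{x\}$,

$$\begin{cases}|\beta d_k(u,x)-100|\le0.002&\text{if }u\text{ is a neighbor of }x\text{ in }Z_k,\\ \beta d_k(u,x)\ge120&\text{otherwise.}\end{cases}\tag{3}$$

First, let $k=1$. A feature $f\in\Gamma_1$ takes values in $[1-10^{-5},1]$ at states with the same reward as its anchor. Elsewhere it is at most $e^{1-\sqrt\beta}\le10^{-5}/g$. Let $x,y\in Z_1$. Up to an error of $10^{-5}$, the quantity $g|Pf(x)-Pf(y)|$ equals $62.5|v_x(j)-v_y(j)|f(z_j)$ if the anchor is $z_j$ with $0<j<p$, and equals $0$ for any other anchor. Every $z_j$ is an anchor, so

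$$|\beta d_1(x,y)-125\rho(x,y)|\le0.002.$$

A state $u\notin Z_1$ moves only to states with reward zero, whereas $x$ moves to $z_p$ with probability at least $1/3$. A feature anchored at $z_p$ therefore gives $\beta d_1(u,x)\ge g/4\ge120$.

Next, assume (3) for $k$, and let $x,y\in Z_{k+1}$ be distinct. By Lemma 5.1, stale features do not contribute to $d_{k+1}(x,y)$. Let $f\in\Gamma_{k+1}$ be fresh, with anchor $u$. By (3) and the triangle inequality, each $z\in Z_k$ satisfies

$$\begin{cases}1-10^{-5}\le f(z)\le1&\text{if }z=u,\\ |e^{100}f(z)-1|\le0.003&\text{if }z\text{ is a neighbor of }u,\\ 0\le f(z)\le e^{-119}&\text{otherwise.}\end{cases}$$

Replace the values in the third case by zero. The last term of (2) is the same for $x$ and $y$, so this changes $g|Pf(x)-Pf(y)|$ by at most $g(\theta+\theta')e^{-119}<10^{-5}$. After the replacement, this quantity is as follows.

- If $u\notin Z_k$ or $u=o_2$, it is $0$.
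- If $u$ is a test, it is at most $g\theta/h\le1$, since the neighbors of $u$ receive no mass.
- If $u\in\{o_0,o_1\}$, it is $0$ when $\sigma(x)=\sigma(y)$, and lies in $[99.999,100]$ otherwise.
- If $u$ is a claim, it is within $1.6$ of $\frac{800}3|\phi_x(u)-\phi_y(u)|$.

Every state of $Z_k$ is an anchor, and $\frac{800}3\alpha=125$. If $x$ and $y$ conflict, Lemma 4.2 supplies a claim that contributes more than $123$. If they are neighbors, every claim contributes less than $86$, and the markers give $|\beta d_{k+1}(x,y)-100|\le0.002$.

Now let $u\notin Z_{k+1}$. A feature anchored at $o_2\in Z_k$ is at most $e^{-119}$ on the support of $P(u)$, and has expectation at least $(1-10^{-5})/3$ under $P(x)$. Hence $\beta d_{k+1}(u,x)\ge g/4\ge120$. This completes the induction.

Finally, the states of $Z_{n-1}$ have pairwise $d_{n-1}$-distances at least $120/\beta>2\epsilon$. No prototype covers two of them, so

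$$\log_2|J_n|\ge2^{m2^{n-2}}\ge\beta^{2^n/36}.\qquad\square$$

Theorems 3.1 and 5.1 determine the worst case over single-action MDPs. For $\beta\ge\beta_0$, $\epsilon=10^{-5}/\beta$ and $n\ge2$, every economical rule for choosing the covers in a Gibbs run has worst-case size

$$\ln\ln|J_n|=\Theta(2^n\ln\beta),$$

with absolute implied constants.

### 5.2 Prototypes chosen among the states

The constant $\beta_0$ above is very large. When prototypes are states, as in the greedy rule, we can control the distances exactly and treat every $\beta$. We also obtain linear independence, so the bounds apply to the dimension of the feature space, which is at most $|J_n|$.

**Theorem 5.2.** *Fix $\beta>0$ and $\gamma\in(0,1)$. There are $\epsilon_0,c>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$.*

*(a) Suppose $\beta\gamma>1$, and let $t$ be the least integer with $(\beta\gamma)^t>32$. For every $n\ge2$, there is a single-action MDP on which every Gibbs run whose prototypes are states satisfies*

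$$\log_2\dim\operatorname{span}(\Gamma_n)\ge(1/\epsilon)^{2^{\lfloor(n-2)/t\rfloor}/9}.$$

*(b) Suppose $\beta\gamma\le1$. There are an $n=O(\log(1/\epsilon))$ and a single-action MDP on which every such run satisfies*

$$\log_2\log_2\dim\operatorname{span}(\Gamma_n)\ge c\,(1/\epsilon)^{1/\log_2(33/(\beta\gamma))}.$$

*Proof.* Each layer above $Z_0$ will be a copy of a configuration from Proposition 4.1. In these configurations every element conflicts with some other element. For $2\epsilon<D'<D$, call $Z_k$ *exact with distances $(D',D)$* if, in every run under consideration,

- $d_k$ equals $D'$ on neighbors and $D$ on conflicting pairs of $Z_k$, and
- for each $u\notin Z_k$, the function $d_k(u,\cdot)$ is constant on $Z_k$.

Suppose that $Z_k$ is exact. By the triangle inequality, the constant in the second condition is at least $D/2>\epsilon$. Thus each $w\in Z_k$ can be covered only by itself, and $\Gamma_{k+1}$ contains $f_w=\tau(d_k(w,\cdot))$. All other features of $\Gamma_{k+1}$ are constant on $Z_k$, by exactness and Lemma 5.1. Hence

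$$d_{k+1}(x,y)=\gamma\max_{w\in Z_k}|Pf_w(x)-Pf_w(y)|\qquad\text{for }x,y\in Z_{k+1}.\tag{4}$$

If $u\notin Z_{k+1}$, then $P(u)$ has no mass on $Z_k$, so $Pf_w(u)$ does not depend on $w$. The second condition of exactness therefore passes to $Z_{k+1}$ whenever

$$\max_wPf_w(x)\ \text{ and }\ \min_wPf_w(x)\ \text{ do not depend on }x\in Z_{k+1}.\tag{5}$$

We give three constructions of exact layers. Each requires that the resulting distances exceed $2\epsilon$, which we check when the parameters are chosen.

*The first layer.* Put

$$b=\min\{\beta(1-\gamma),\ln2\},\qquad R(z_j)=\frac{jb}{p\beta(1-\gamma)},\qquad q=e^{-b/p},\qquad\eta=\frac{1-q}{2(p+1)}.$$

Assume that $\epsilon<b/(\beta p)$. In round 1, each state must then be covered by a state with the same reward. Hence $\Gamma_1=\{f_0,\dots,f_p\}$, where $f_i(z_j)=q^{|i-j|}$ and $f_i=q^i$ on all states with reward zero. For $0<j<p$, define the signed measure

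$$\xi_j=\frac{(1+q^2)\delta_{z_j}-q\delta_{z_{j-1}}-q\delta_{z_{j+1}}}{1-q^2}.$$

Substitution shows that $\xi_j(f_i)$ is $1$ if $i=j$, and $0$ otherwise. Let $\nu$ be uniform on $Z_0$, and set

$$P(x)=\nu+\eta\sum_{0<j<p}v_x(j)\xi_j,\qquad x\in Z_1=W_1.$$

This has total mass one, since the $\xi_j$ have equal total masses and $v_x$ sums to zero. It is nonnegative, since the perturbation at any point is at most $2\eta/(1-q)=1/(p+1)$ in absolute value. With the convention $v_x(0)=v_x(p)=0$, we have $Pf_i(x)=\nu(f_i)+\eta v_x(i)$. Thus $d_1=D_1\rho$ on $Z_1$, where

$$D_1=2\gamma\eta=\Theta(p^{-2}).$$

Here and below, implied constants may depend on $\beta$ and $\gamma$.

If $u\notin Z_1$, then $Pf_i(u)=q^i$. For all $i$ and $j$ we have $|q^{|i-j|}-q^i|\le1-q^j$. When $0<i<p$ and $j=p$, this improves to

$$|q^{p-i}-q^i|\le1-q^{p-2}\le1-q^p-(1-q)/2,$$

because $q^p\ge1/2$. Averaging over $j$ gives $|\nu(f_i)-q^i|\le1-\nu(f_0)$, with slack at least $\eta$ when $0<i<p$, and with equality when $i=0$. Therefore $\max_i|Pf_i(x)-Pf_i(u)|=1-\nu(f_0)$ for every $x\in Z_1$. So $Z_1$ is exact with distances $(\frac45D_1,D_1)$.

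*A copying step.* Let $Z_k$ be exact with distances $(D',D)$. Let $Z_{k+1}$ be a copy of $Z_k$ in which each state moves to its original. The triangle inequality gives

$$\max_w|f_w(x)-f_w(y)|=1-e^{-\beta d_k(x,y)}\qquad\text{for }x,y\in Z_k,$$

with the maximum attained at $w=x$. The extrema in (5) are $1$ and $\tau(D)$. By (4), $Z_{k+1}$ is exact with distances $(\psi(D'),\psi(D))$.

*A squaring step.* Let $Z_k$ be an exact copy of $W_j$ with distances $(D',D)$. Put $\Delta=1-\tau(D)$ and $\lambda=\tau(D')-\tau(D)$, and suppose that $\Delta\le6\lambda$. Let $Z_{k+1}=W_{j+1}$. Use (2), with any $0<\theta\le1/3$ and with $\theta'=\frac45\alpha\theta\lambda/\Delta\le\theta$. Then

$$Pf_w(x)-\tau(D)=\begin{cases}\theta\lambda\,\phi_x(w)&\text{if }w\in C,\\ \theta\Delta\,\mu_x(w)&\text{if }w\in T,\\ \frac45\alpha\theta\lambda&\text{if }w=o_{\sigma(x)},\\ 0&\text{if }w=o_{1-\sigma(x)},\\ (1-\theta-\theta')\Delta&\text{if }w=o_2.\end{cases}$$

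The last two values are the minimum and the maximum, so (5) holds.

Measure the contributions to (4) in units of $\gamma\alpha\theta\lambda$. Tests contribute at most $6/(\alpha h)<2/3$. Markers contribute $4/5$ for pairs on opposite sides, and $0$ otherwise. By Lemma 4.2, claims contribute exactly $1$ for conflicting pairs, and at most $2/3$ otherwise. Hence $Z_{k+1}$ is exact, with

$$d_{k+1}=\gamma\alpha\theta\lambda\,\rho\quad\text{on }Z_{k+1}.\tag{6}$$

We now choose the parameters. In both parts the top layer $Z_{n-1}$ will be exact, with all its pairs in conflict. The matrix $(f_w(z))_{w,z\in Z_{n-1}}$ is then $\tau(D)\mathbf 1\mathbf 1^\top+(1-\tau(D))I$. It is invertible, so $\dim\operatorname{span}(\Gamma_n)\ge|Z_{n-1}|$.

For (a), apply Proposition 4.1 with $m=\lceil\frac19\log_2(1/\epsilon)\rceil$ and $k=1+\lfloor(n-2)/t\rfloor$. Then $p=\Theta(\epsilon^{-4/9})$ and $D_1=\Theta(\epsilon^{8/9})$. For small $\epsilon$ we have $m\ge25$, $\epsilon<b/(\beta p)$ and $2\epsilon<\frac45D_1$.

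Starting from distances $(\frac45D_1,D_1)$, perform $t-1$ copying steps. For small $\epsilon$ these do not decrease the distances, since $\psi'(0)=g>1$. Writing $\psi^t$ for the $t$-th iterate, we then have

$$\gamma\Delta=\psi^t(D_1)\sim g^tD_1,\qquad\gamma\lambda=\psi^t(D_1)-\psi^t(\tfrac45D_1)\sim g^tD_1/5$$

as $\epsilon\to0$. Thus $\Delta/\lambda\to5$, and $\theta=D_1/(\gamma\alpha\lambda)$ tends to $32/(3g^t)<1/3$. For small $\epsilon$, a squaring step with this $\theta$ is allowed. By (6), it returns the distances to $(\frac45D_1,D_1)$.

We can therefore repeat this cycle with no further restriction on $\epsilon$. It places $W_k$ in layer $1+(k-1)t$, and fewer than $t$ further copying steps bring it to layer $n-1$. The bound follows from $\log_2|W_k|\ge2^{m2^{k-1}}$.

For (b), we use only squaring steps. At distances $(\frac45D,D)$, take $\theta=gD/(33\gamma\alpha\lambda)$. As $D\to0$, we have $\Delta/\lambda\to5$ and $\theta\to32/99<1/3$. Fix $m\ge25$, independently of $\epsilon$, so large that the step is allowed for all $D\le D_1$. By (6), each step multiplies the distances by $g/33$.

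For small $\epsilon$ we have $\epsilon<b/(\beta p)$, and there is a largest $k\ge1$ with $\frac45D_1(g/33)^{k-1}>2\epsilon$. Use $k$ configurations, and set $n=k+1=O(\log(1/\epsilon))$. By the maximality of $k$,

$$\log_2\log_2|W_k|\ge2^k\ge\Big(\frac{2D_1}{5\epsilon}\Big)^{1/\log_2(33/g)}.\qquad\square$$

Consider greedy Gibbs runs with fixed $\beta$, $\gamma$, $|A|$ and $\epsilon\le\min\{\epsilon_0,1/2\}$. If $\beta\gamma\le1$, Proposition 3.1 gives $|J_n|=O(n)$. If $\beta\gamma>1$, Theorems 3.1 and 5.2 give $\ln\ln\ln|J_n|=\Theta(n)$ in the worst case. When $\beta\gamma>32$ we have $t=1$, and the bounds also agree in their dependence on the tolerance: $\ln\ln|J_n|=\Theta(2^n\ln(1/\epsilon))$.

## 6 Discussion

Economical prototype refinement with a bounded Lipschitz profile has a size guarantee that is independent of the state space. For Gibbs runs in the range of Theorem 5.1, no rule for selecting prototypes can bring that guarantee below a triple exponential. Lowering $\beta$ to $1/\gamma$ stops this growth in the number of rounds. Even then, covers by states can be doubly exponential in a power of $1/\epsilon$.

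The hard instances necessarily have at least as many states as our lower bounds, but their value functions are simple. A layered chain with $n$ layers has $P^nR=0$, so the $n$ Krylov features $R,PR,\dots,P^{n-1}R$ span its value function exactly. The large representation comes from the requirement to cover every state in the evolving metric.

Several cases remain open. Our lower bounds do not address other profiles, or runs that cover only selected subsets $\zeta_n$. We do not know whether the threshold is still $\beta\gamma=1$ for the best choice of abstract prototypes. For $1<\beta\gamma\le32$, the innermost exponentials in our bounds, $2^{n/t}$ and $2^n$, do not match. Finally, our upper bounds concern the size of the representation and give no guarantee on its value approximation error.

## References

G. Comanici, D. Precup, and P. Panangaden. Basis Refinement Strategies for Linear Value Function Approximation in MDPs. In *NIPS*, 2015.

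N. Ferns, P. Panangaden, and D. Precup. Metrics for Finite Markov Decision Processes. In *UAI*, pages 162–169, 2004.

M. Kemertas and A. Jepson. Approximate Policy Iteration with Bisimulation Metrics. *Transactions on Machine Learning Research*, 2022. arXiv:2202.02881.

J. F. Groote, J. Martens, and E. P. de Vink. Lowerbounds for Bisimulation by Partition Refinement. *Logical Methods in Computer Science*, 2023. arXiv:2203.07158.

R. Kleinberg and A. Slivkins. Sharp Dichotomies for Regret Minimization in Metric Spaces. In *SODA*, 2010. arXiv:0911.1174.

M. Catalano and H. Lavenant. Hierarchical Integral Probability Metrics: A Distance on Random Probability Measures with Low Sample Complexity. In *ICML*, 2024. arXiv:2402.00423.

N. Alon, T. Lee, and A. Shraibman. The Cover Number of a Matrix and its Algorithmic Applications. In *APPROX/RANDOM*, pages 34–47, 2014.

I. Althöfer. On Sparse Approximations to Randomized Strategies and Convex Combinations. *Linear Algebra and its Applications*, 199:339–355, 1994.

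R. J. Lipton and N. E. Young. Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory. In *STOC*, 1994.

S. Aaronson and A. Wigderson. Algebrization: A New Barrier in Complexity Theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

A. Chakrabarti, G. Cormode, and A. McGregor. Annotations in Data Streams. In *ICALP*, 2009.

A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP Theorems for Hardness of Approximation in P. In *FOCS*, 2017.

A. Rubinstein. Hardness of Approximate Nearest Neighbor Search. In *STOC*, 2018.
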